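# A Trade-off Between Examples and Bits for Learning Rules with Few Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gat (2001) bounded the generalization error of a learning rule by the number $c$ of classifiers it can produce from the $l$-subsamples of $2l$ examples, and noted that sparse rules have polynomial $c$. This paper determines how far such a rule can be from a sparse one. Let $c=l^\alpha$ with $\alpha>1$, and suppose that the output must be recovered, with high probability, from $k$ training examples and some extra bits by a decoder that knows the distribution. In the worst case the number of bits is infinite for $k<\lfloor\alpha\rfloor$ and is $\Theta(l^{\alpha-1}\log^2 l)$ for $\lfloor\alpha\rfloor\le k\le(1-\epsilon)\log_2c$. It falls from $\Omega(l^{\alpha-1})$ to $O(\log l)$ in a window of bounded width around $k=\log_2c$. Consequently the shortest sparse description can be longer than $\log_2 c$ by a factor of $(1+o(1))\log_2l$, and by no more. For $\alpha<1$ the factor is bounded.

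**Keywords:** generalization ability, sparsity, sample compression, side information, hypercontractivity

## 1. Introduction

Let $Z=(Z_1,\dots,Z_l)$ consist of independent examples drawn from a distribution $P$ on $\mathcal Z=\mathcal X\times\{-1,+1\}$. A learning rule is a map $L:\mathcal Z^l\to\mathcal F$ into a set of classifiers. Write $f_L=L(Z)$, and let $R$ and $R_{\rm emp}$ be the error rates of $f_L$ under $P$ and on the sample. Logarithms are to base 2, and $[l]=\{1,\dots,l\}$. All maps are assumed measurable, and $\mathcal F$ carries a countably generated $\sigma$-field that separates points.

**Definition 1.** The *count* of $L$ is the largest number of distinct classifiers $L(z_{i(1)},\dots,z_{i(l)})$ that can be obtained from a single sequence $z_1,\dots,z_{2l}$, using $l$ distinct indices at a time.

Gat (2001) proved that a rule with count $c$ satisfies

$$\mathbf P(|R-R_{\rm emp}|>\epsilon)<2c\,e^{-(l\epsilon^2-2\epsilon)}.\tag{1}$$

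He applied this to rules that minimize the empirical error over a sample-dependent set, which he called RERM rules. His example was the $r$-sparse rules. Their output is determined by $r$ training examples, so their count is at most $(2l)^r$.

Sparse rules can also be analyzed by the compression argument of Littlestone and Warmuth (see Floyd & Warmuth, 1995). That argument needs only the following weak form of sparsity.

**Definition 2.** $L$ is *$(k,b,\delta)$-sparse under $P$* if every sequence $w$ of at most $k$ examples can be assigned a list $\Lambda(w)$ of at most $2^b$ classifiers so that, with probability at least $1-\delta$,

$$f_L\in\Lambda(Z_{j(1)},\dots,Z_{j(i)})\quad\text{for some } 0\le i\le k\text{ and some }j(1),\dots,j(i)\in[l].$$

The lists may depend on $P$. An $r$-sparse rule is $(r,0,0)$-sparse.

There are at most $(l+1)^k$ index sequences, and each list is independent of the examples that were not used to form it. Hoeffding's inequality therefore gives

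$$\mathbf P(|R-R_{\rm emp}|>\epsilon+k/l)\le\delta+2(l+1)^k2^b\,e^{-2l\epsilon^2}.\tag{2}$$

Thus the *description length* $k\log(l+1)+b$ has the role in (2) that $\log c$ has in (1).

The question studied here is how much more general (1) is than (2). If only the count of a rule is known, and $k$ examples may be kept, how many bits are needed?

## 2. The main result

For a polynomial count the answer has two transitions.

**Theorem 1.** *Fix $\alpha>1$ and $0<\delta<1$. Put $c=\lfloor l^\alpha\rfloor$ and $t=\log c-k$. Let $b^*(k)$ be the infimum of those $b$ for which every rule with count at most $c$ is $(k,b,\delta)$-sparse under every distribution. There is a constant $C=C(\alpha,\delta)$ such that, for all large $l$:*

*(i) If $k<\lfloor\alpha\rfloor$, then $b^*(k)=\infty$.*

*(ii) If $\lfloor\alpha\rfloor\le k\le\log c-C$, then*

$$C^{-1}\,l^{\alpha-1}t^2\;\le\;b^*(k)\;\le\;C\,l^{\alpha-1}\,t\log l.$$

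*(iii) If $k\ge\log c+\log(1/\delta)$, then $b^*(k)\le5\log(c/\delta)+9$.*

*In particular, for fixed $\epsilon>0$, $b^*(k)=\Theta(l^{\alpha-1}\log^2l)$ throughout the range $\lfloor\alpha\rfloor\le k\le(1-\epsilon)\log c$.*

I derive this from a finite sample statement, which is proved in Sections 3 and 4. For $1\le s\le l$ denote

$$M(l,s)=\max\{n_1\cdots n_s:\ n_i\text{ positive integers},\ n_1+\dots+n_s=l+s\}.$$

Note that $M(l,1)=l+1$ and $M(l,s)\ge(l/s)^s$.

**Theorem 2.** *Let $l\ge4$ and $c\ge1$ be integers, and let $0<\delta<1$.*

*(a) Put $m=\lceil\log(c/\delta)\rceil$. Every rule with count at most $c$ is $(m,5m+4,\delta)$-sparse under every $P$. If $cm\le l$, it is also $(0,5m+4+\log c,\delta)$-sparse.*

*(b) Suppose $c<M(l,s)$. Put $m=\lceil\log(3c/\delta)\rceil$ and $a=\max(1,2cs/l)$, and let $s-1\le k<m$. Every rule with count at most $c$ is $(k,b,\delta)$-sparse under every $P$, with*

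$$b=(m-k)\left(a\log\frac{3l^s}{\delta}+13m\log l\right).$$

*(c) Let $1\le q\le\sqrt l$ be an integer, put $\lambda=\ln\frac8{1-\delta}$, and suppose that*

$$N:=\left\lfloor\left(\frac{c}{2^{q+1}e\lambda}\right)^{c/(2l)}\right\rfloor\ \ge\ \frac{4l^2}{1-\delta}.$$

*Then there are an RERM rule with count at most $c$ and a distribution under which $(k,b,\delta)$-sparsity with $k<q$ implies*

$$b\ge(q-k)\log N-q\log(l+1)-\log\frac2{1-\delta}.$$

**Proof of Theorem 1:** Let $r=\lfloor\alpha\rfloor$.

For (i), take $\mathcal X=[0,1]$, and let $f_L$ equal $+1$ exactly at the $r$ smallest sample points. These are among the $l+r$ smallest points of any double sample containing the sample. So the count is at most $\binom{l+r}r$, which is at most $c$ for large $l$. Under the uniform distribution, a finite list formed from fewer than $r$ examples would have to name a further sample point exactly. This has probability zero.

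Part (iii) follows from (a). The upper bound in (ii) follows from (b) with $s=r+1$, since $c<(l/s)^s$ for large $l$ and $m-k=O(t)$.

For the lower bound in (ii), take $C\ge4\log(2e\lambda)$, a number greater than 6, and apply (c) with $q=k+\lfloor t/2\rfloor$. Then $q-k\ge t/3$ and $c/2^q\ge2^{t/2}$, so

$$\log N\ge\frac c{2l}\left(\frac t2-\log(2e\lambda)\right)-1\ge\frac{ct}{8l}-1.$$

The assumptions of (c) hold for large $l$, and $b^*(k)\ge ct^2/(24l)-O(\log^2l)$. Since $\alpha>1$, the last term is negligible. □

The comparison between (1) and (2) follows.

**Corollary 1.** *Fix $\delta$. Over rules with count at most $l^\alpha$ and over all distributions, the worst-case value of the least description length is $\alpha\log^2l+O(\log l)$ if $\alpha>1$. It is at most $6\alpha\log l+O(1)$ if $0<\alpha<1$.*

**Proof:** Both upper bounds come from (a). For the lower bound use (c) with $q=\lfloor\log(c/(4e\lambda))\rfloor$, so that $\log N\ge c/(2l)-1$. A description of the resulting rule either keeps at least $q=\alpha\log l-O(1)$ examples or uses $\Omega(l^{\alpha-1})$ bits. □

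So there are rules for which (1) gives a deviation of order $\sqrt{(\log l)/l}$, while every use of (2) gives at least order $(\log l)/\sqrt l$. For polynomial counts this is the largest possible gap.

**Example** (the threshold in (b)). The condition $c<M(l,s)$ cannot be relaxed to $c\le M(l,s)+1$. Take $\mathcal X=[0,s]$. If the sample has exactly one point in each interval $(i-1,i]$, let $f_L$ equal $+1$ exactly at these $s$ points. Otherwise let $f_L\equiv-1$.

A double sample that gives a nonconstant output contains at least $l-s$ zeros, so the count is at most $M(l,s)+1$. Now spread mass $1/l$ uniformly over each interval and put the rest at $0$. The output is nonconstant with positive probability, tending to $e^{-s}$ as $l\to\infty$. For $\delta$ below this probability, the argument for (i) shows that the rule is not $(s-1,b,\delta)$-sparse for any $b$.

Quantities related to the count were studied by Cannon et al. (2002), Herbrich and Williamson (2002), Steinke and Zakynthinou (2020), and Haghifam et al. (2021). The results on compression in this line of work go from sparsity to a small count or a small conditional entropy. In the other direction, David et al. (2016) turn learners into compression schemes, and Cai et al. (2026) and Chernikov (2026) construct schemes for all VC classes. These schemes choose their own output, whereas Theorem 2 concerns the output of an arbitrary given rule. The canonical Ramsey theorem (Erdős & Rado, 1950) is a qualitative precursor of (b). It describes a map on a specially chosen infinite subset of the domain, which need not carry any probability. I know of no earlier bounds on the trade-off in Theorem 1.

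## 3. The upper bounds

For $J\subseteq[l]$, let $\mathbf E_J$ denote integration over the coordinates in $J$. Define

$$p_J(f\mid z_J)=\mathbf E_{J^c}\mathbf 1(L=f),\qquad p_J=p_J(f_L\mid Z_J).$$

Thus $p_J$ is the chance of getting the same output after redrawing the examples outside $J$. For a sequence $w$ of at most $l$ examples, let $\bar p(f\mid w)$ be the probability that $L$ returns $f$ on a randomly ordered sample made of $w$ and $l-|w|$ fresh examples.

The aim is to show that a finite maximum of such quantities is, with high probability, at least some threshold. For this I may assume that $L$ takes finitely many values. Indeed, take a refining sequence of finite measurable partitions of $\mathcal F$ that separates points, and replace each output by its cell. The count does not increase, and the quantities for the coarsened rules decrease pointwise to those for $L$. The events in question therefore decrease to the corresponding event for $L$.

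Put $D_i=I-\mathbf E_i$, $D_J=\prod_{i\in J}D_i$, $T_i=\mathbf E_i+\frac12D_i$ and $T=T_1\cdots T_l$. The operator $T$ redraws each coordinate with probability $1/2$.

**Lemma 1.** *Let $\theta=2^{-5m-4}$. If $u:\mathcal Z^l\to[0,1]$ satisfies $\mathbf E_{J^c}u\le\theta$ everywhere for all $|J|\le m$, then $\mathbf E(u\,Tu)\le2^{-m}\mathbf Eu$.*

**Proof:** I first show that every bounded function $g$ with values in a Hilbert space satisfies

$$\mathbf E\|Tg\|^4\le\sum_{J\subseteq[l]}\left(\tfrac3{16}\right)^{|J|}\mathbf E_J\left[\left(\mathbf E_{J^c}\|D_Jg\|^2\right)^2\right].\tag{3}$$

For $l=1$ write $g=\mu+h$ with $\mathbf Eh=0$. Expanding, and using $\frac12xy^3\le\frac12x^2y^2+\frac18y^4$,

$$\begin{aligned}\mathbf E\|\mu+h/2\|^4&\le\|\mu\|^4+\tfrac32\|\mu\|^2\mathbf E\|h\|^2+\tfrac12\|\mu\|\mathbf E\|h\|^3+\tfrac1{16}\mathbf E\|h\|^4\\&\le(\mathbf E\|g\|^2)^2+\tfrac3{16}\mathbf E\|h\|^4.\end{aligned}$$

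For the induction step, apply (3) in the first $l-1$ coordinates to $T_lg$. In the term indexed by $J\subseteq[l-1]$, fix $z_J$ and regard $D_Jg$ as a function of $z_l$ with values in the $L^2$ space of the remaining coordinates. The case $l=1$ then bounds this term by the terms of (3) indexed by $J$ and $J\cup\{l\}$.

Now write $u=\sum_Au^A$, where the functions $u^A=D_A\mathbf E_{A^c}u$ are orthogonal. Then $Tu=\sum_A2^{-|A|}u^A$ and $D_Ju=\sum_{A\supseteq J}u^A$. Put $g=\sum_{|A|\le m}u^A$, so that $D_Jg=0$ for $|J|>m$.

For $|J|\le m$ and fixed $z_J$, the functions $u^A$ with $A\supseteq J$ are still orthogonal in the other coordinates. Hence

$$\mathbf E_{J^c}(D_Jg)^2\le\mathbf E_{J^c}(D_Ju)^2\le4^{|J|}\theta.$$

The last step holds because $D_Ju$ is a signed sum of the $2^{|J|}$ functions $\mathbf E_Ku$, $K\subseteq J$, and $\mathbf E_{J^c}(\mathbf E_Ku)^2\le\mathbf E_K\mathbf E_{J^c}u\le\theta$. By (3),

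$$\mathbf E(Tg)^4\le\theta\sum_J(3/4)^{|J|}\mathbf E(D_Jg)^2=\theta\sum_{|A|\le m}(7/4)^{|A|}\mathbf E(u^A)^2\le2^m\theta\,\mathbf Eu.$$

Hölder's inequality gives $\mathbf E(u\,Tg)\le(2^m\theta)^{1/4}\mathbf Eu=2^{-m-1}\mathbf Eu$. The components with $|A|>m$ contribute at most another $2^{-m-1}\mathbf Eu$. □

Lemma 1 is a form of the small-set expansion theorem of Keevash et al. (2024), which descends from Bourgain's appendix to Friedgut (1999). The proof by tensorization follows Keller et al. (2023). I include it because the location of the second transition depends on having the factor $2^{-m}$ with exactly $m$ fixed coordinates.

**Lemma 2.** *Let $L$ have count at most $c$, and let $\theta=2^{-5m-4}$. Each of the events*

$$\max_{|J|\le m}p_J\ge\theta,\qquad\qquad\max_{|J|\le m}\bar p(f_L\mid Z_J)\ge\theta$$

*has probability at least $1-c2^{-m}$.*

**Proof:** For the first event let $g_f=\mathbf 1(L=f)$. For the second let $g_f$ be the average of this function over all orderings of the sample, so that $\mathbf E_{J^c}g_f=\bar p(f\mid z_J)$. In both cases put

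$$u_f=g_f\cdot\mathbf 1\left(\mathbf E_{J^c}g_f<\theta\text{ for all }|J|\le m\right).$$

The event fails with probability $\beta=\sum_f\mathbf Eu_f$. In the second case this uses the exchangeability of the sample. Each $u_f$ satisfies the assumption of Lemma 1: once $z_J$ is fixed, either $\mathbf E_{J^c}g_f<\theta$ or $u_f$ vanishes.

Draw $2l$ independent examples and arrange them in $l$ pairs. Let $v_f$ be the average of $u_f$ over the $2^l$ samples that take one example from each pair. Two independent selections share each coordinate with probability $1/2$, so $\mathbf Ev_f^2=\mathbf E(u_f\,Tu_f)$. At most $c$ of the $v_f$ are nonzero. Therefore

$$\beta^2\le\mathbf E\Big(\sum_fv_f\Big)^2\le c\sum_f\mathbf Ev_f^2\le c2^{-m}\beta.\qquad\square$$

**Proof of Theorem 2(a):** For $|w|\le\min(m,l)$ take $\Lambda(w)=\{f:\bar p(f\mid w)\ge\theta\}$. These lists have at most $1/\theta$ members, and Lemma 2 gives the first claim.

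Suppose $cm\le l$, and let $f_1,\dots,f_K$ be distinct classifiers with $f_j\in\Lambda(w_j)$. For each $j$, replace the first $|w_j|$ entries of the same random sample $Z$ by $w_j$ and order the result at random. The event that $L$ then returns $f_j$ has probability at least $\theta$.

All these samples share $Z_{m+1},\dots,Z_l$, so any $c+1$ of them fit into $l-m+(c+1)m\le2l$ examples. Hence at most $c$ of the events occur together, and $K\theta\le c$. The union of all the lists thus has at most $c/\theta$ members, and it serves as a single list. □

For part (b), the kept examples will be discarded one at a time. The next lemma shows that few of them are very costly to discard. Here it matters that the count is a maximum over all double samples.

**Lemma 3.** *Let $L$ have count at most $c<M(l,s)$. Let $0<\eta<1$, $a=\max(1,2cs/l)$ and $\tau=\eta^a/(4c^2)$. Call an index $i$ pivotal if $p_{[l]\setminus\{i\}}<\tau$. Then any $s$ given indices are all pivotal with probability at most $\eta$.*

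**Proof:** First choose the dimensions of a grid. Start with $n_1,\dots,n_s$ attaining $M(l,s)$, with $n_s$ the largest, so that $n_s>l/s$. Decrease the other factors one unit at a time as long as the product stays above $c$. If they all reach 1, reset $n_s$ to $c+1$. Decreasing a factor that is at least 2 at most halves the product. So in either case $n=n_1\cdots n_s$ and $h=n/n_s$ satisfy

$$c<n\le2c,\qquad h\le a,\qquad\textstyle\sum_in_i\le l+s.$$

Suppose the claim fails, say for the indices $1,\dots,s$. Fix the other $l-s$ examples so that the set $W\subseteq\mathcal Z^s$ on which these indices are all pivotal has measure greater than $\eta$. By the definition of a pivotal index:

$(*)$ If all coordinates but one are fixed, the points of $W$ at which $L$ takes any given value have $P$-measure at most $\tau$ in the free coordinate.

For each $i<s$ draw $n_i$ independent examples. They form a grid $\Gamma$ of $h$ indexed points in $\mathcal Z^{s-1}$. Call an example $y$ *good* if the points $(v,y)$, $v\in\Gamma$, all lie in $W$ and have distinct values of $L$.

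Let $y$ be random too. Jensen's inequality, applied once for each $i<s$, shows that these $h$ points all lie in $W$ with probability greater than

$$\eta^h\ge\eta^a=4c^2\tau\ge hn\tau.$$

Of any two grid points, the first uses an independent example that the second does not. By $(*)$, they give points of $W$ with equal values with probability at most $\tau$. There is therefore a grid for which the good examples have measure greater than $hn\tau-h^2\tau=h(n-h)\tau$.

Fix this grid and choose good examples $y_1,\dots,y_{n_s}$ in turn. Before each choice, at most $n-h$ values of $L$ have appeared. By $(*)$, the good examples that would repeat one of them have measure at most $h(n-h)\tau$. So each $y_j$ can be chosen to give $h$ new values.

This produces $n>c$ distinct outputs from $l-s+\sum_in_i\le2l$ examples, a contradiction. □

The use of Jensen's inequality above is the usual way of finding complete multipartite hypergraphs (Erdős, 1964). Choosing the long side of the grid greedily is what makes the exponent in $\tau$ of order $c/l$ instead of $c$.

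**Proof of Theorem 2(b):** For $i\in J$ and positive $\sigma,\tau,\gamma$, I claim that

$$\mathbf P\left(p_J\ge\sigma,\ \ p_{[l]\setminus\{i\}}\ge\tau,\ \ p_{J\setminus\{i\}}<\gamma\tau\sigma\right)\le\gamma.\tag{4}$$

To see this, condition on $Z_{J\setminus\{i\}}$, and let $\mu_f$ be the conditional probability that $f_L=f$. The event $p_J(f\mid Z_J)\ge\sigma$ now depends only on $Z_i$, and by Markov's inequality it has probability at most $\mu_f/\sigma$. The event $p_{[l]\setminus\{i\}}(f\mid Z_{[l]\setminus\{i\}})\ge\tau$ depends only on $Z_{J^c}$ and has probability at most $\mu_f/\tau$. The two events are independent. Summing $\mu_f^2/(\sigma\tau)$ over those $f$ with $\mu_f<\gamma\tau\sigma$ gives (4).

Set $\theta=2^{-5m-4}$, $\eta=\delta/(3l^s)$ and $\gamma=\delta/(3ml^m)$, and take $\tau$ from Lemma 3. Each of the following statements fails with probability at most $\delta/3$:

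- Some $J$ with $|J|\le m$ has $p_J\ge\theta$. This is Lemma 2.
- At most $s-1$ indices are pivotal. This is Lemma 3 and a union bound.
- The event in (4) does not occur for any $|J|\le m$, $i\in J$ and $\sigma=\theta(\gamma\tau)^j$ with $0\le j<m$. There are at most $l^m$ pairs $(J,i)$, since each can be encoded by a sequence of length $m$ that starts with $i$ and has $J$ as its set of entries.

Suppose all three hold, and start from the set $J$ in the first. As long as $|J|>k\ge s-1$, the set contains an index that is not pivotal. By the third statement, removing that index multiplies the lower bound on $p_J$ by $\gamma\tau$. At most $m-k$ removals are needed, so

$$\mathbf P\Big(\max_{|J|\le k}p_J\ge\sigma^*\Big)\ge1-\delta,\qquad\text{where }\sigma^*=\theta(\gamma\tau)^{m-k}.\tag{5}$$

Let $\Lambda(w)$ consist of those $f$ with $p_J(f\mid w)\ge\sigma^*$ for some $J$ of size $|w|$. Then

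$$\log|\Lambda(w)|\le k\log l+5m+4+(m-k)\left(a\log\frac{3l^s}\delta+\log(4c^2)+\log\frac{3m}\delta+m\log l\right).$$

Since $m\ge2$, the terms $k\log l+5m+4$ sum to at most $8m\log l$. Both $\log(4c^2)$ and $\log(3m/\delta)$ are at most $2m$. This gives the stated value of $b$. □

Equation (5) also has a consequence in the spirit of Sauer's lemma. A bound on the count at a single sample size yields rules for all sample sizes, with the exponent rounded down.

**Corollary 2.** *Let $L$ have count less than $M(l,r+1)$, where $l\ge4$ and $r<l$. There are RERM rules $L_n$, one for each sample size $n$, with count $O(n^r)$ and the following property. On every sample $S$, the empirical error rate of $L_n(S)$ is at most the median of $R$ when $L$ is trained and tested on the empirical distribution $P_S$.*

**Proof:** Take $\delta=1/3$. By (5), or by Lemma 2 if $r\ge m$, there is $\sigma>0$ such that under every distribution $\max_{|J|\le r}p_J\ge\sigma$ with probability at least $2/3$. Let $L_n(S)$ minimize the empirical error over those $f$ for which, under $P_S$, $p_J(f\mid w)\ge\sigma$ for some $|J|\le r$ and some $w$ taken from $S$. This set contains $f_L$ with probability greater than $1/2$, which gives the bound on the error.

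If $S$ is half of a double sample $U$, then $P_S\le2P_U$. Each such $f$ therefore has $p_J(f\mid w)\ge2^{-l}\sigma$ under $P_U$. So the count of $L_n$ is at most $(l+1)^r(2n)^r2^l/\sigma$. □

Selecting among the frequent outputs of a fixed learner is an idea taken from Bun et al. (2020).

## 4. The lower bound

The rule constructed here looks for a rare configuration of $q$ sample points. A typical sample contains a few such configurations, and a typical double sample contains about $2^q$ times as many. The domain is made as large as the condition on the count allows, so that each of the $q$ points takes many bits to name.

**Proof of Theorem 2(c):** Let $\mathcal X=[N]$, and let $P$ be uniform on $\mathcal X\times\{+1\}$. Form a random family $G$ of $q$-subsets of $\mathcal X$ by including each independently with probability $\rho=\min\big(1,\lambda/\binom lq\big)$. Since $q\le\sqrt l\le l/2$,

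$$\binom{2l}q\Big/\binom lq=2^q\prod_{i<q}\left(1+\frac i{2(l-i)}\right)\le2^qe^{1/2}<2^{q+1}.$$

The probability that some set of $2l$ points contains $c$ members of $G$ is therefore at most

$$\binom N{2l}\left(\frac{e\rho\binom{2l}q}c\right)^c\le\frac{N^{2l}}{(2l)!}\left(\frac{2^{q+1}e\lambda}c\right)^c\le\frac1{(2l)!}<\frac12.$$

A sample has a repeated point with probability at most $l^2/(2N)$. Hence the probability, over $G$ and the sample, that the sample contains no member of $G$ is at most

$$\frac{l^2}{2N}+e^{-\lambda}\le\frac{1-\delta}4.$$

By Markov's inequality, some fixed $G$ has both of the following properties:

- Every set of $2l$ points contains at most $c-1$ members of $G$.
- The sample contains no member of $G$ with probability at most $(1-\delta)/2$.

Choose distinct classifiers $f_0$ and $f_Q$, $Q\in G$. Let $L$ minimize the empirical error over those $f_Q$ for which $Q$ is contained in the sample, and let it return $f_0$ if there are none. By the first property the count is at most $c$.

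Suppose $L$ is $(k,b,\delta)$-sparse with $k<q$. By the second property, with probability at least $(1-\delta)/2$ some list formed from the sample contains an $f_Q$ with $Q$ inside the sample.

Fix an index sequence of length at most $k$ and condition on its examples, which fixes the list. For each $f_Q$ in the list, at least $q-k$ specified points must appear among the other examples. This has probability at most $(l/N)^{q-k}$. Thus

$$\frac{1-\delta}2\le(l+1)^k\,2^b\,(l/N)^{q-k},$$

and taking logarithms gives the claim. □

Random hypergraphs with few edges on every small vertex set go back to Brown et al. (1973). Here the edge size grows with $l$, and the density is set so that a sample just contains an edge.

The lower bound does not depend on asking for the output exactly. Choose the classifiers independently at random. For large $l$ we have $N^{2q}e^{-N/8}<1$, so by Hoeffding's inequality they can be taken to disagree pairwise on at least a quarter of $\mathcal X$. Any classifier that disagrees with $f_L$ on less than an eighth of $\mathcal X$ then identifies $f_L$, and the same bound on $b$ holds for such approximate recovery.

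## 5. Open cases

The two bounds in Theorem 1(ii) differ by a factor of order $(\log l)/t$, which is unbounded when $t=o(\log l)$. I do not know which is the correct order in that range. The borderline exponent $\alpha=1$ is also not settled up to constants. For a count of at most $l$, Theorem 2(b) shows that $O(\log^3l)$ bits suffice with no examples kept.
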